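# Penalized Likelihood at a Cubic Rate: Computational Accuracy and Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of the $\ell_1$ penalized likelihood estimator of a log-density from an arbitrary dictionary of $M$ bounded functions. After $k$ iterations, Luo's greedy likelihood pursuit is within $2V^2/(k+1)$ of the criterion value of any coefficient vector of $\ell_1$ norm $V$. Accelerated gradient methods reduce this to order $V^2\log M/k^2$. We give an algorithm with accuracy of order $(1+V)^2\log^2M/k^3$, valid once this quantity is below $1/\log^8k$. It needs only the likelihood and its gradient, works on any sample space, and is not told $V$. We show that the order $V^2/k^3$ is optimal for deterministic algorithms, up to logarithms. The accuracy carries over to the risk bound, where the number of iterations needed grows like $n^{1/6}$ in the sample size.

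## 1 Introduction

A flexible way to estimate a density is to model its logarithm as a linear combination of functions from a large dictionary, with an $\ell_1$ penalty on the coefficients. Risk bounds for this estimator require no condition on the correlations within the dictionary [1, 4, 12]. The expensive step in computing it is integration, since a gradient consists of the expectation of every dictionary element under the current fit. We ask how many such passes through the dictionary are needed.

Luo [12, Theorems 1.2.1 and 1.3.3] showed that $k$ steps of greedy likelihood pursuit (GLP) come within $2V^2/(k+1)$ of any competitor of $\ell_1$ norm $V$, and that the same term is added to the risk bound. Nesterov's accelerated method with the entropy distance [15] achieves order $V^2\log M/k^2$. To our knowledge this is the best available bound for a general large dictionary. Both analyses use only that the negative log-likelihood is convex and smooth in the $\ell_1$ norm. For that class of functions, Guzmán and Nemirovski [5] proved that $1/k^2$ is optimal up to logarithms. We show that likelihoods are easier, and that their rate is $1/k^3$.

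Two recent lines of work are closest to ours. The papers [17, 13, 11] obtain the rate $1/k^3$ on an $\ell_1$ ball for functions that are smooth in the Euclidean norm. For a likelihood, that smoothness constant is the largest eigenvalue of the covariance matrix of the dictionary, which can be as large as $M$. Karmarkar, O'Carroll and Sidford [8] solve finite matrix games to accuracy $k^{-3/2}$, up to logarithms in both dimensions, matching the lower bound of [9]. They multiply the payoff matrix by vectors of their choice on both sides. A likelihood gradient gives less, namely moments under a member of the model, and our sample space need not be finite.

Our algorithm is a cutting plane method. Determinant potentials for such methods go back to [20, 21], weights defined by a maximization appear in [10], and a regularized determinant is bounded at a comparison point in [16]. From [8] we take the ideas of tying each iterate to a dyadic set of earlier ones and of using Frobenius norms in a local metric. The new ingredients are a convex potential that selects its own local metric on the simplex, and a bound on this potential in terms of the Hellinger increments of the fitted densities.

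Our results concern the number of passes. Each iteration also solves an explicit convex program that involves no integration, and the absolute constants we obtain are large. We make no claim about running time in practice.

Section 2 gives the algorithm, its accuracy and the lower bound. Section 3 gives the risk bound. Proofs are in section 4, followed by a summary.

## 2 Algorithm

Let $p_0$ be a known density, positive at the observations $X_1,\dots,X_n$. Let $\mathcal H$ be a dictionary of $M$ functions with positive weights $a_h\ge\|h\|_\infty$. Put
$$f_\theta=\sum_h\theta_hh,\qquad p_\theta=\frac{e^{f_\theta}p_0}{\int e^{f_\theta}p_0},\qquad \|\theta\|_1=\sum_ha_h|\theta_h|.$$
For $\lambda\ge0$ the criterion is
$$L(\theta)=\frac1n\sum_{i=1}^n\log\frac1{p_\theta(X_i)}+\lambda\|\theta\|_1 .$$
Its first term is 2-Lipschitz in $\|\cdot\|_1$. If $\lambda\ge2$, then $\theta=0$ is a minimizer and we return it. From now on $\lambda<2$.

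List the functions $\pm h/a_h$ as $h_1,\dots,h_{2M}$. For $w\in[0,\infty)^{2M}$ write $|w|=\sum_jw_j$ and $f_w=\sum_jw_jh_j$, and let $p_w$ be the corresponding density. Every $\theta$ is represented by a $w$ with $|w|=\|\theta\|_1$, and every $w$ represents a $\theta$ with $\|\theta\|_1\le|w|$.

The inputs are a number of iterations $k\ge2$ and a number of terms $m\in\{1,2,\dots,\infty\}$. We work with the convex function
$$F(w)=\frac1n\sum_{i=1}^n\log\frac1{p_w(X_i)}+\lambda|w|+\frac{|w|^2}{2m}.$$
With $P_n$ denoting the sample average,
$$\partial_jF(w)=\int h_jp_w-P_nh_j+\lambda+|w|/m.\tag{2.1}$$

To avoid guessing the norm of the solution we use homogeneous coordinates. Let $N=2M+1$, and let $S$ be the set of probability vectors $z=(z_0,\dots,z_{2M})$ with $z_0\ge k^{-2}$. The point $z$ stands for $y(z)=(z_1,\dots,z_{2M})/z_0$, which has $|y(z)|\le k^2$.

Given cuts $\gamma_1,\dots,\gamma_t\in\mathbb R^N$, the remaining candidates are
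$$Z_t=\{z\in S:\gamma_i\cdot z>0\text{ for }i\le t\}.$$
For a matrix $A$ with singular values $\sigma_i(A)$, put $\Lambda(A)=\sum_i\log(1+\sigma_i(A))$. Fix $\beta>0$. For nonnegative $\nu\in\mathbb R^t$ and $\omega\in\mathbb R^N$, let $A(\nu,\omega)$ be the $t\times N$ matrix with entries $\sqrt{\nu_i\omega_j/\beta}\,\gamma_{ij}$. For $z\in Z_t$ define
$$G_t(z;\nu,\omega)=\beta\sum_jz_j\log(Nz_j)+\Lambda(A(\nu,\omega))-\sum_{i\le t}\nu_i(\gamma_i\cdot z)^2-\frac\beta2\sum_j(\omega_j-z_j),$$
$$\Phi_t(z)=\max_{\nu\ge0,\ \omega\ge z}G_t(z;\nu,\omega).$$
The maximum is attained, because $\Lambda$ grows logarithmically in $(\nu,\omega)$ and the subtracted terms grow linearly.

A *round* of length $K$ starts from a vector $w_0$, with no cuts and with $\beta=K/(800\log N)$. For $t=1,\dots,K$ it takes three steps.

1. **Center.** Choose $z^{(t)}\in Z_{t-1}$ with $\Phi_{t-1}(z^{(t)})\le\inf_{Z_{t-1}}\Phi_{t-1}+1/1000$. If $Z_{t-1}$ is empty, choose any point of $S$. Put $y_t=y(z^{(t)})$.

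2. **Refit.** Let $Y_t=\{y_t\}\cup\{w_{t-2^r}:r\ge0,\ 2^r\text{ divides }t\}$. Find $w_t$ in the convex hull of $Y_t$ whose gradient $g_t=\nabla F(w_t)$ satisfies
$$g_t\cdot(y-w_t)\ge-k^{-4}\quad\text{for all }y\in Y_t.\tag{2.2}$$
A minimizer of $F$ on this hull qualifies.

3. **Cut.** Put $\gamma_t=(g_t\cdot y_t,\,-g_t)$, so that $\gamma_t\cdot z^{(t)}=0$.

Start from $w=0$ and let $J=\lceil3\log_2k\rceil$. Run rounds of length $K_j=\lfloor k/(2j^2)\rfloor$ for $j=J,J-1,\dots,1$, each starting where the previous one ended. This takes at most $k$ iterations and produces a vector $\hat w$.

If $m=\infty$ or $\hat w=0$, return $f_{\hat w}$. Otherwise draw $j_1,\dots,j_m$ independently with probabilities $\hat w_j/|\hat w|$ and return $(|\hat w|/m)\sum_ih_{j_i}$. We write $\hat\theta_{k,m}$ for the resulting coefficients, and call the procedure *cutting likelihood pursuit* (CLP).

An iteration makes one pass for the moments (2.1). The refit has on average at most two free parameters, the same number as a step of GLP. The centering step uses only the stored cuts, and $\Phi_t$ is convex by (4.2) below. The maximization defining $\Phi_t$ is concave. This follows from Hiai's theorem [6, Theorem 2.1] that $\operatorname{tr}\varphi(P^{1/2}QP^{1/2})$ is jointly concave in positive semidefinite $(P,Q)$ when $\varphi(x^2)$ is operator monotone, applied to $\varphi(x)=\log(1+\sqrt x)$.

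For an absolute constant $C$, define
$$\varepsilon_k(\theta)=C\,\frac{(1+\|\theta\|_1)^2\log^2(2M+1)}{k^3},\qquad \Theta_k=\{\theta:\varepsilon_k(\theta)\le1/\log^8k\}.$$

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For every dictionary, data set, $\lambda\ge0$, $k\ge2$ and $m$, the estimate $\hat\theta_{k,m}$ has at most $m$ nonzero coefficients and*
$$\mathbb E\,L(\hat\theta_{k,m})\le\inf_{\theta\in\Theta_k}\left\{L(\theta)+\frac{\|\theta\|_1^2}{2m}+\varepsilon_k(\theta)\right\}.$$
*The expectation is over the final sampling only, and the procedure is deterministic for $m=\infty$. It can be run, refits included, with no access to the model other than $O(k\log k)$ evaluations of the log-likelihood and its gradient.*

With $m=\infty$ this replaces the accuracy $2\|\theta\|_1^2/(k+1)$ of GLP by a term of order $1/k^3$. With finite $m$ it separates the price of sparsity from the price of computation. GLP takes $m$ iterations to reach accuracy $2\|\theta\|_1^2/(m+1)$ with $m$ terms. CLP reaches about a quarter of that with the same number of terms, for $\theta\in\Theta_k$ with $\|\theta\|_1\ge1$, when $k$ is a large multiple of $(m\log^2N)^{1/3}$.

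The exponent 3 cannot be improved, even with more access to the dictionary. Call it a *query* when an algorithm submits a vector $\theta$ and a signed measure $\mu$, and receives the whole function $f_\theta$ and all the integrals $\int h\,d\mu$. The algorithm knows $p_0$, the data and $\lambda$. Two queries suffice for an iteration of CLP, or for an evaluation of the likelihood and its gradient.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $n\ge1$, $0<V\le k^{3/2}$ and $0\le\lambda\le cV/(k^3\log k)$. For every deterministic algorithm making $k$ queries, there is a problem with $n$ observations, $M=32(k+1)$ and all $a_h=1$, on which its output $\hat\theta$ satisfies*
$$L(\hat\theta)\ge\min_{\|\theta\|_1\le V}L(\theta)+\frac{cV^2}{k^3\log k}.$$

For $V\ge1$, Theorem 2.1 therefore has the right dependence on both $V$ and $k$ throughout its range, apart from logarithms.

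## 3 Risk Analysis

Now let the observations be independent with density $p^*$, which need not belong to the model. As in [12], the loss is the Bhattacharyya divergence $d(p,q)=-2\log\int\sqrt{pq}$. It lies between the squared Hellinger distance $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and the Kullback–Leibler divergence $D(p\|q)$.

**Theorem 3.1.** *If $\lambda\ge\sqrt{2\log(4M)/n}+\log(4M)/(3n)$, then*
$$\mathbb E\,d(p^*,p_{\hat\theta_{k,m}})\le\inf_{\theta\in\Theta_k}\left\{D(p^*\|p_\theta)+\lambda\|\theta\|_1+\frac{\|\theta\|_1^2}{2m}+\varepsilon_k(\theta)\right\}+\frac{2\log2}n .$$

The statistical part is the covering argument of [1, 12], in the lattice form used in [3]. The improvement is in the computational terms. The remainder $2\log 2/n$ does not appear in [12], but some remainder is needed: when $p^*=p_0$, even the exact minimizer can be nonzero with positive probability.

Take $\lambda$ of order $\sqrt{\log M/n}$ and a competitor of norm $V\ge1$, with $\lambda V\log^8n$ small. The table gives the order of the number of iterations at which the computational error falls below the statistical term $\lambda V$.

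| Method | Accuracy | Iterations |
|---|---|---|
| GLP [12] | $V^2/k$ | $V\,n^{1/2}(\log M)^{-1/2}$ |
| Accelerated gradient [15] | $V^2\log M/k^2$ | $V^{1/2}n^{1/4}(\log M)^{1/4}$ |
| CLP | $V^2\log^2M/k^3$ | $V^{1/3}n^{1/6}(\log M)^{1/2}$ |

Taking $m$ of order $V/\lambda$ keeps the estimate as sparse as that of GLP.

## 4 Proofs

We use four standard facts about singular values; see [2, Chapter IV] and [7, Section 3.3] for the first three. Write $\|A\|_*=\sum_i\sigma_i(A)$.

- **(a)** Rotfel'd's inequality for the concave function $\log(1+\sigma)$ gives $\Lambda(A\pm B)\le\Lambda(A)+\Lambda(B)$.
- **(b)** Horn's inequality gives $\sum_i\sigma_i(A_1A_2A_3)^p\le\sum_i[\sigma_i(A_1)\sigma_i(A_2)\sigma_i(A_3)]^p$ for $p>0$.
- **(c)** If $A_{ij}=\langle u_i,v_j\rangle$ in a Hilbert space, then $\|A\|_*^2\le\sum_i\|u_i\|^2\sum_j\|v_j\|^2$.
- **(d)** The $K\times K$ lower triangular matrix of ones, $U$, has $\sigma_i(U)=1/\big(2\sin\frac{(2i-1)\pi}{4K+2}\big)\le2K/i$. Hence $\sum_i\sigma_i(U)^{2/3}\le5K$.

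### 4.1 Proof of Theorem 2.1

We first show that every cut raises the potential by a constant. We then show that the potential stays small at a competitor that is much better than the fit. Comparing the two bounds gives the accuracy of a round.

**Lemma 4.1.** *If $Z_t$ is nonempty, then $\inf_{Z_t}\Phi_t\ge\inf_{Z_{t-1}}\Phi_{t-1}+1/200$. Consequently $\Phi_t\ge t/200$ on $Z_t$.*

*Proof.* The identity $\int_0^\infty\log(1+\sigma^2\tau^2)\,d\tau/(1+\tau^2)=\pi\log(1+\sigma)$ gives
$$\Lambda(A)=\frac1\pi\int_0^\infty\log\det(I+\tau^2A^TA)\,\frac{d\tau}{1+\tau^2}.$$
For $A=A(\nu,\omega)$, the Cauchy–Binet formula shows that the determinant is a polynomial in $(\nu,\omega)$ with nonnegative coefficients. If $\nu^-\nu^+=\nu^2$ and $\omega^-\omega^+=\omega^2$ coordinatewise, Cauchy–Schwarz therefore yields
$$\Lambda(A(\nu^-,\omega^-))+\Lambda(A(\nu^+,\omega^+))\ge2\Lambda(A(\nu,\omega)).\tag{4.1}$$

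Take any $z^-,z^+\in Z_{t-1}$ and write $z^\pm=\bar z\pm v$. Let $(\nu,\omega)$ attain $\Phi_{t-1}(\bar z)$, and put
$$Q=\sum_{i<t}\nu_i(\gamma_i\cdot v)^2+\beta\sum_jv_j^2/\bar z_j,$$
with $0/0=0$. We construct weights for the two endpoints.

Let $\delta_i=\gamma_i\cdot v/(\gamma_i\cdot\bar z)\in(-1,1)$ and $\nu_i^\pm=\nu_i(2\mp\delta_i)/(2\pm\delta_i)$. Then $\nu_i^+\le3\nu_i$. For $|\delta|\le1$,
$$\frac{2-\delta}{2+\delta}(1+\delta)^2+\frac{2+\delta}{2-\delta}(1-\delta)^2=2-\delta^2\,\frac{4-2\delta^2}{4-\delta^2}\le2-\frac{\delta^2}2 .$$
It follows that
$$\nu_i^+(\gamma_i\cdot z^+)^2+\nu_i^-(\gamma_i\cdot z^-)^2\le2\nu_i(\gamma_i\cdot\bar z)^2-\tfrac12\nu_i(\gamma_i\cdot v)^2 .$$

If $v_j>0$, let $\omega_j^+=\omega_j+|v_j|$ and $\omega_j^-=\omega_j^2/(\omega_j+|v_j|)$. If $v_j<0$, exchange these definitions, and if $v_j=0$, let $\omega_j^\pm=\omega_j$. Since $|v_j|\le\bar z_j\le\omega_j$, we have
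$$\omega_j^\pm\ge z_j^\pm,\qquad\omega_j^\pm\ge\bar z_j/2,\qquad\omega_j^++\omega_j^--2\omega_j\le v_j^2/\bar z_j .$$
The entropy term more than pays for this increase, because
$$z_j^+\log z_j^++z_j^-\log z_j^--2\bar z_j\log\bar z_j\ge v_j^2/\bar z_j .$$
Combining these inequalities with (4.1),
$$G_{t-1}(z^-;\nu^-,\omega^-)+G_{t-1}(z^+;\nu^+,\omega^+)\ge2\Phi_{t-1}(\bar z)+Q/2.\tag{4.2}$$

Now take $z^-=z^{(t)}$ and any $z^+\in Z_t$, and let $\phi=\inf_{Z_{t-1}}\Phi_{t-1}$. The first term of (4.2) is at most $\phi+1/1000$, so
$$G_{t-1}(z^+;\nu^+,\omega^+)\ge\phi-1/1000+Q/2.\tag{4.3}$$
If $Q\ge1/80$, give the new cut weight zero. Then $\Phi_t(z^+)\ge\phi-1/1000+1/160\ge\phi+1/200$.

If $Q<1/80$, give the new cut weight $\nu_t=1/(10(\gamma_t\cdot z^+)^2)$. This subtracts $1/10$ from (4.3) and appends a row $r$ to $A=A(\nu^+,\omega^+)$. Appending the row multiplies $\det(I+\tau^2A^TA)$ by $1+r^T(\tau^{-2}I+A^TA)^{-1}r$. Integrating over $\tau\ge1$ only, we see that $\Lambda$ increases by at least
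$$\tfrac14\log\big(1+r^T(I+A^TA)^{-1}r\big).$$
Let $\zeta_j=v_j\sqrt{\beta/\omega_j^+}$, with $\zeta_j=0$ when $v_j=0$. Then
$$\zeta^T(I+A^TA)\zeta=\beta\sum_jv_j^2/\omega_j^++\sum_{i<t}\nu_i^+(\gamma_i\cdot v)^2\le3Q .$$
Since $\gamma_t\cdot z^-=0$, we have $\gamma_t\cdot z^+=2\gamma_t\cdot v$, and so $(r\cdot\zeta)^2=\nu_t(\gamma_t\cdot v)^2=1/40$. By Cauchy–Schwarz,
$$r^T(I+A^TA)^{-1}r\ge1/(120Q)\ge2/3 .$$
The net gain is at least $\frac14\log\frac53-\frac1{10}>\frac1{160}$, and again $\Phi_t(z^+)\ge\phi+1/200$. The last assertion follows because $\Phi_0\ge0$. □

Fix $\theta\in\Theta_k$. Put $V=\|\theta\|_1$ and $W=(1+V)\log N$, so that $W>1$ and
$$\sqrt C\,W\log^4k\le k^{3/2}.\tag{4.4}$$
By taking $C$ large, we may assume that $k$ exceeds any given absolute constant and that $W\le k^{3/2}$. Let $w^*$ represent $\theta$ with $|w^*|=V$. Within a round write $e_t=F(w_t)-F(w^*)$.

**Lemma 4.2.** *There is an absolute constant $C_1\ge2$, not depending on $C$, with the following property. If a round has length $\sqrt k\le K\le k$ and $e_K\ge4k^{-3}$, then $e_0>0$ and*
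$$e_K\le C_1WK^{-3/2}\big(\sqrt{e_0}+e_0\log k\big).$$

*Proof.* Let $q_t=p_{w_t}$. Direct calculation gives
$$F(w_s)-F(w_t)-g_t\cdot(w_s-w_t)=D(q_t\|q_s)+\frac{(|w_s|-|w_t|)^2}{2m}.$$
By (2.2), whenever $2^r$ divides $t$,
$$H^2(q_{t-2^r},q_t)\le e_{t-2^r}-e_t+k^{-4}.\tag{4.5}$$
The case $r=0$ shows that $e_t\ge e_K-(K-t)k^{-4}\ge3k^{-3}$ for $0\le t\le K$.

*The competitor survives the cuts.* The point $z^*=(1,w^*)/(1+V)$ lies in $S$. By (2.2) and convexity, for $1\le t\le K$,
$$\gamma_t\cdot z^*=\frac{g_t\cdot(y_t-w^*)}{1+V}\ge\frac{e_t-k^{-4}}{1+V}\ge s,\qquad\text{where }s=\frac{e_K}{2(1+V)}\ge k^{-5}.$$
Thus $z^*\in Z_K$, and Lemma 4.1 gives
$$\Phi_K(z^*)\ge K/200.\tag{4.6}$$

*The fitted densities have a small envelope.* We use the Rademacher–Menshov argument. For $0\le r\le\log_2K$ define
$$\Delta_r(x)=\Big(\sum_{1\le t\le K,\ 2^r\mid t}\big(\sqrt{q_t(x)}-\sqrt{q_{t-2^r}(x)}\big)^2\Big)^{1/2}.$$
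Summing (4.5) gives $\int\Delta_r^2\le e_0+k^{-3}\le2e_0$. Starting from $t$, repeatedly subtract the largest power of two dividing the current index. This reaches zero and uses each power at most once. Hence $\bar q=\max_{0\le t\le K}q_t$ satisfies $\sqrt{\bar q}\le\sqrt{q_0}+\sum_r\Delta_r$, and
$$\Big(\int\bar q\Big)^{1/2}\le1+(1+\log_2k)\sqrt{2e_0}.\tag{4.7}$$

Set $h_0=0$, and let $\Xi$ be the $K\times N$ matrix with entries
$$\Xi_{tj}=\int h_j(q_t-q_{t-1})=\int\frac{q_t-q_{t-1}}{\sqrt{\bar q}}\cdot h_j\sqrt{\bar q},$$
where the integrals are over $\{p_0>0\}$. We have $\int(q_t-q_{t-1})^2/\bar q\le4H^2(q_{t-1},q_t)$ and $\int h_j^2\bar q\le\int\bar q$. By (c), for every $\omega\ge0$,
$$\|\Xi\operatorname{diag}(\omega)^{1/2}\|_*^2\le\kappa\sum_j\omega_j,\qquad\text{where }\kappa=8e_0\int\bar q.\tag{4.8}$$
This is the step at which a likelihood does better than a general smooth convex function.

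*The potential at the competitor.* Let $\Gamma$ have rows $\gamma_1,\dots,\gamma_K$. By (2.1), $\Gamma=R-U\Xi$, where
$$R_{t0}=g_t\cdot y_t,\qquad R_{tj}=-\Big(\int h_jq_0-P_nh_j+\lambda\Big)-\frac{|w_t|}m\quad(j\ge1).$$
The matrix $R$ has rank at most 3. All $|y_t|$ and $|w_t|$ are at most $k^2$, so its entries are bounded by $(4+k^2)k^2\le2k^4$.

Let $(\nu,\omega)$ attain $\Phi_K(z^*)$, and put
$$a=\sum_i\nu_i(\gamma_i\cdot z^*)^2,\qquad b=\beta\sum_j\omega_j .$$
Then $\sum_i\nu_i\le a/s^2$. Write $A(\nu,\omega)=A'-A''$ in accordance with $\Gamma=R-U\Xi$.

For large $k$ we have $1/\beta\le800k\le k^2$. The Frobenius norm of $A'$ is then at most $2k^4\sqrt{ab}/(s\beta)\le k^{11}(a+b)$. Since $A'$ has rank at most 3 and $K\ge\sqrt k$, for large $k$,
$$\Lambda(A')\le3\log\big(1+k^{11}(a+b)\big)\le3\log(12k^{11})+\frac{a+b}4\le\frac K{800}+\frac{a+b}4 .$$

The second matrix is $A''=\beta^{-1/2}\operatorname{diag}(\nu)^{1/2}\cdot U\cdot\Xi\operatorname{diag}(\omega)^{1/2}$. Use $\log(1+\sigma)\le3\sigma^{1/3}$, then (b), then Hölder's inequality with exponents $6,2,3$. With (d) and (4.8) this gives
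$$\Lambda(A'')\le3\Big(\frac a{\beta s^2}\Big)^{1/6}(5K)^{1/2}\Big(\frac{\kappa b}\beta\Big)^{1/6}=3\sqrt5\,\rho\,K^{2/3}(ab)^{1/6}\le7\rho\,(K+a+b),$$
where $\rho^6=\kappa/(s^2\beta^2K)$.

Suppose that $\rho\le1/5600$. The entropy term of $G_K$ is at most $\beta\log N=K/800$, and $\beta/2\le K/1600$. By (a),
$$\Phi_K(z^*)\le\frac{3K}{800}+\Big(\frac14+\frac1{800}\Big)(a+b)-a-\frac b2+\frac\beta2\le\frac{7K}{1600},$$
which contradicts (4.6). Hence $\rho>1/5600$, that is, $s<5600^3\sqrt\kappa/(\beta\sqrt K)$. Substituting the values of $s$ and $\beta$, and bounding $\kappa$ by (4.7), proves the lemma. □

We now combine the rounds. For large $k$ we have $K_j\ge k/(4j^2)\ge\sqrt k$ for all $j\le J$. By (4.4), for $C$ large enough,
$$C_1WK_j^{-3/2}\log k\le8C_1WJ^3k^{-3/2}\log k\le1/4 .$$
Use Lemma 4.2 and the inequality $x\sqrt e\le e/4+x^2$. In the round of length $K=K_j$, the positive parts of the errors satisfy
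$$(e_K)_+\le\tfrac12(e_0)_++C_1^2W^2/K_j^3 .$$
This holds trivially when $e_K<4k^{-3}$. The initial error is $F(0)-F(w^*)\le2V$, and $2^{-J}\le k^{-3}$. Therefore, for $C$ large enough,
$$F(\hat w)-F(w^*)\le\frac{2V}{k^3}+\frac{64C_1^2W^2}{k^3}\sum_{j\ge1}j^62^{1-j}\le\varepsilon_k(\theta).$$

Since $F(w^*)=L(\theta)+V^2/(2m)$, it remains to check that $\mathbb EL(\hat\theta_{k,m})\le F(\hat w)$. This is clear for $m=\infty$. For finite $m$ it is Maurey's sampling argument [18], as applied to likelihoods in [1]. The sampled function $\hat f$ has mean $f_{\hat w}$, and its coefficients have norm at most $|\hat w|$. Hoeffding's lemma gives
$$\mathbb E\,e^{\hat f(x)}\le\exp\big(f_{\hat w}(x)+|\hat w|^2/(2m)\big)\quad\text{for every }x.$$
Integrate against $p_0$ and apply Jensen's inequality to the logarithm.

Finally we count evaluations. On a segment in the hull of $Y_t$, parametrized by $[0,1]$, the second derivative of $F$ is at most $5k^4$. If (2.2) failed at some $y$, moving a fraction $k^{-8}/5$ of the way toward $y$ would lower $F$ by more than $k^{-12}/10$. Minimizing $F$ on the hull to accuracy $k^{-12}/10$ therefore suffices.

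This is a convex problem on a simplex of dimension $r_t=\#\{r\ge0:2^r\mid t\}$, over which $F$ varies by $O(k^4)$. The ellipsoid method [14] solves it with $O(r_t^2\log k)$ values and gradients. Since $\sum_{t\le K}r_t^2\le K\sum_{r\ge1}r^22^{1-r}=12K$, the total is $O(k\log k)$. □

### 4.2 Proof of Theorem 2.2

We hide a chain of orthogonal vectors from the algorithm, as is done for matrix games in [9], and choose signs by the hyperbolic cosine rule [19]. Put
$$K=k+1,\qquad\ell=8K,\qquad M=4\ell,\qquad B=2\sqrt{\ell\log(4M^2)},\qquad\eta=\frac V{2B\ell^{3/2}} .$$
Then $2\eta B\le1$. The sample space is $\{0,1,\dots,M\}$, and all observations equal $0$. The density $p_0$ is proportional to $\eta^2/3$ at $0$ and to $1/M$ at each other point. Write $\langle\cdot\rangle$ for the average over $\{1,\dots,M\}$. Up to an additive constant, $L(\theta)=L_0(\theta)+\lambda\|\theta\|_1$, where
$$L_0(\theta)=\log\Big(\tfrac13\eta^2e^{f_\theta(0)}+\langle e^{f_\theta}\rangle\Big)-f_\theta(0).$$

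We will choose vectors $u_1,\dots,u_\ell$ and $v_1,\dots,v_\ell$ in $[-1,1]^M$. Each family is orthogonal, with $\langle u_i^2\rangle=\langle v_i^2\rangle=1/2$ and $\langle u_i\rangle=0$. With $v_{\ell+1}=0$, the dictionary is
$$h_j(x)=\frac1B\sum_{i=1}^\ell u_i(x)\big(v_i(j)-v_{i+1}(j)\big)\quad(x\ge1),\qquad h_j(0)=\frac{\eta\,v_1(j)}B,$$
for $j=1,\dots,M$. Writing $c_i=(v_i-v_{i+1})\cdot\theta/B$, we have $f_\theta=\sum_ic_iu_i$ on $\{1,\dots,M\}$ and $f_\theta(0)=\eta\sum_ic_i$.

Treat the output of the algorithm as query number $K$. The vectors are chosen in the order $v_1,u_1,v_2,u_2,\dots$, with $v_1$ fixed at the start. The pair $u_t,v_{t+1}$ is chosen when query $t$ arrives, and the remaining vectors after query $K$. Each $u_i$ is made orthogonal to all measures submitted so far, restricted to $\{1,\dots,M\}$. Each $v_i$ is made orthogonal to all coefficient vectors submitted so far.

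The answer to query $t$ then involves only $u_1,\dots,u_t$ and $v_1,\dots,v_t$, so it is consistent with the final dictionary. Moreover, the output has $c_i=0$ for $i>K$.

Each choice is subject to at most $K+\ell\le M/2$ linear constraints. A vertex of the corresponding section of the cube has at least $M/2$ coordinates equal to $\pm1$, so it can be scaled down to mean square $1/2$.

The sign of each vector is still free. Track the partial sums of the matrix $u_1v_1^T-u_1v_2^T+u_2v_2^T-\cdots$ and of the vector $u_1+u_2+\cdots$. Each new vector changes each of these $M^2+M$ entries by at most one, and reversing its sign reverses all the changes. For $\alpha=\sqrt{\log(4M^2)/\ell}$, one of the two signs therefore multiplies $\sum\cosh(\alpha\cdot\text{entry})$ by at most $e^{\alpha^2/2}$. With these signs every entry stays at most $(\log(4M^2)+\alpha^2\ell)/\alpha=B$ in absolute value. Thus $\|h_j\|_\infty\le1$, and $\|\sum_{i\le t}u_i\|_\infty\le B$ for all $t$.

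To bound the output from below, let $q=1+2\eta\sum_{i\le K}u_i$. Then $q\ge0$, $\langle q\rangle=1$ and $\langle qf_{\hat\theta}\rangle=f_{\hat\theta}(0)$. By the Gibbs variational inequality,
$$L_0(\hat\theta)\ge\log\langle e^{f_{\hat\theta}}\rangle-\langle qf_{\hat\theta}\rangle\ge-\langle q\log q\rangle\ge-\langle(q-1)^2\rangle=-2\eta^2K .$$

For the competitor take $\theta=(2B\eta/M)\sum_i(\ell+1-i)v_i$. It has $c_i=\eta$ for all $i$, and
$$\|\theta\|_1\le\sqrt M\,\|\theta\|_2\le2B\eta\ell^{3/2}=V .$$
Here $f_\theta(0)=\eta^2\ell\le1$, and $|f_\theta|\le\eta B\le1$ at the other points. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$L_0(\theta)\le\eta^2+\eta^2\ell/2-\eta^2\ell\le-3\eta^2K .$$
Hence $L(\hat\theta)-L(\theta)\ge\eta^2K-\lambda V$. For a small absolute constant $c$ we have $\eta^2K\ge2cV^2/(k^3\log k)$, which completes the proof. □

### 4.3 Proof of Theorem 3.1

We may assume that $D(p^*\|p_0)<\infty$, since otherwise the bound is infinite. Define
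$$T(w)=P_n\log\frac{p_w}{p^*}+d(p^*,p_w)=P_nf_w-2\log\int\sqrt{p^*p_0}\,e^{f_w/2}+P_n\log\frac{p_0}{p^*}.$$
For fixed $w$, independence gives $\mathbb Ee^{nT(w)/2}=1$.

Let $u=\log(4M)/n$, and define $\tau$ by $1/\tau=1/3+1/\sqrt{2u}$. From $e^\tau-1-\tau\le\tau^2/(2-2\tau/3)$ we get
$$(e^\tau-1-\tau+u)/\tau\le\sqrt{2u}+u/3\le\lambda .$$

Given $w$, let $\xi$ have independent Poisson coordinates with means $w_j/(2\tau)$. Then $2\tau\xi$ has mean $w$, and pointwise
$$\mathbb E_\xi\,e^{f_{2\tau\xi}/2}\le\exp\Big(\frac{f_w}2+\frac{|w|}{2\tau}(e^\tau-1-\tau)\Big).$$
By Jensen's inequality, $\mathbb E_\xi T(2\tau\xi)\ge T(w)-|w|(e^\tau-1-\tau)/\tau$. Also $2u\,\mathbb E_\xi|\xi|=u|w|/\tau$. Therefore
$$T(w)-\lambda|w|\le\mathbb E_\xi\big[T(2\tau\xi)-2u|\xi|\big]\le\frac2n\log\sum_{\xi\in\{0,1,\dots\}^{2M}}(4M)^{-|\xi|}e^{nT(2\tau\xi)/2}.$$
The right side does not depend on $w$. By Jensen's inequality, its expectation over the data is at most
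$$\frac2n\log\Big[\Big(1-\frac1{4M}\Big)^{-2M}\Big]\le\frac{2\log2}n .$$

Apply this to the $w$ that represents $\hat\theta_{k,m}$ with $|w|=\|\hat\theta_{k,m}\|_1$. It gives
$$\mathbb E\,d(p^*,p_{\hat\theta_{k,m}})\le\mathbb E\big[L(\hat\theta_{k,m})+P_n\log p^*\big]+\frac{2\log2}n .$$
Now use Theorem 2.1 conditionally on the data, and note that $\mathbb E[L(\theta)+P_n\log p^*]=D(p^*\|p_\theta)+\lambda\|\theta\|_1$ for each fixed $\theta$. □

## 5 Summary

For any finite bounded dictionary, the $\ell_1$ penalized likelihood can be minimized to accuracy of order $(1+V)^2\log^2M/k^3$ in $k$ passes, once this quantity is below $1/\log^8k$. The estimate can be reduced to $m$ terms at a further cost of $V^2/(2m)$, and both terms enter the risk bound additively. No deterministic method based on the queries of section 2 improves the order $V^2/k^3$ by more than logarithms. The exact logarithmic factor, a lower bound for randomized methods, and a centering step cheap enough for routine use remain open.
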